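# Last-iterate Convergence of CFR+ in Poker with Many Hands

Claude

*Autonomous unpublished manuscript*

## Abstract

The current strategy of CFR+ is seen to cycle in games as small as rock-paper-scissors, yet in poker it is nearly unexploitable. We prove that a large number of private hands produces this behavior, without optimism, regularization, or averaging. Consider poker with $K$ independently dealt hand ranks, an arbitrary betting tree, and generic trembles, however small. The first $T$ iterates of CFR+ have root-mean-square duality gap $O(1/\sqrt T+1/K)$, with constants independent of $K$. With a continuum of hands, the regrets stay bounded and the last iterate converges. From positive initial regrets, it converges at rate $O(1/t)$, and the linear average at rate $O(\log t/t^2)$. The same holds in every zero-sum extensive-form game with small private payoff shocks. We also treat one-card poker without trembles, where the phenomenon was first reported, and show that the long-run mean gap of the current strategy is $O(1/\sqrt K)$.

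## 1 Introduction

Large zero-sum extensive-form games (EFGs) are usually solved by counterfactual regret minimization (CFR) [Zinkevich et al., 2007] or by variants such as CFR+ [Tammelin, 2014]. The guarantees of these methods concern the average strategy, whose duality gap is $O(1/\sqrt T)$ after $T$ rounds. Lee, Kroer, and Luo [2021] prove that the current strategy of CFR diverges in rock-paper-scissors, and they observe the same for CFR+ with simultaneous updates.

Poker behaves differently. Tammelin [2014] reported that the current strategy of CFR+ converges or "almost" converges, and that in one-card poker it is slow when the deck is *small*. Bowling et al. [2015] used the current strategy as their solution of heads-up limit hold'em. Lee et al. [2021] motivate their work with two unexplained observations: this one, and the convergence of optimistic mirror descent. They explain the second. For the first, the closest theorems that we know of assume a strict pure equilibrium or a strongly convex-concave objective. Poker has neither.

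In this work, we give an explanation based on private information. Our results hold for both simultaneous and alternating updates.

- If few hands are nearly indifferent at equilibrium, CFR+ converges up to an error proportional to the resolution of the deck (Theorem 2). The main tool is a regret bound for CFR+ in terms of the variance of its losses.
- This condition holds for *every betting tree* with generic trembles (Theorem 3), and for *every EFG* with private payoff shocks (Theorem 4).
- Without trembles, whole intervals of hands can be indifferent. For one-card poker, we show that the truncation in CFR+ then lets neighboring hands suppress the oscillation (Theorem 5).

We do not prove a theorem about hold'em itself, where card removal correlates the hands and public cards reorder them.

## 2 Related Work

**Last-iterate convergence in EFGs.** Lee et al. [2021] prove linear convergence of dilated optimistic multiplicative weights when the equilibrium is unique. Liu et al. [2023] obtain last-iterate rates by regularization. Within the regret-matching family, convergence in matrix games is known for extragradient and predictive variants [Cai et al., 2025; Li and Huang, 2026; Nguyen et al., 2026; Sullins and Kash, 2026]. All of these methods change the update rule.

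**Regret matching+.** For the unchanged rule, Meng et al. [2023] prove convergence in strongly convex-concave games, and Cai et al. [2025] prove it in matrix games with a strict equilibrium. Neither result gives a rate. Burch et al. [2019] justify alternating updates, and Anagnostides et al. [2025] use the monotonicity of the regret norm. Lemma 1 collects these known facts.

Dewasurendra and Jayawardhana [2026] bound the regret of regret matching+ by the first-order variation of its losses. We need a bound in terms of squared deviations, of the kind that Hazan and Kale [2010] proved for other algorithms. Feeding such a bound back into itself is familiar from adaptive gradient methods in cocoercive games [Lin et al., 2020].

**Private information.** Poker with a continuum of hands goes back to Borel and to von Neumann and Morgenstern [1944]. Ferguson et al. [2007] solve several particular betting trees. Trembles are due to Selten [1975], and Farina et al. [2017] run CFR+ with them. Harsanyi [1973] showed that private shocks purify mixed equilibria, and Ellison and Fudenberg [2000] study learning in purified games. Our margin condition is modeled on that of Mammen and Tsybakov [1999].

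## 3 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the coordinatewise positive part.

**Treeplexes.** A treeplex has finitely many information sets $h$, each with a set $\Omega_h$ of at least two actions and a parent index $\sigma(h)$. Its elements are the vectors $z\ge0$ with $z_0=1$ and $\sum_{i\in\Omega_h}z_i=z_{\sigma(h)}$. Distributions $q_h$ on the sets $\Omega_h$ generate such a vector through $z_i=z_{\sigma(h)}q_i$. A subscript $h$ denotes restriction to $\Omega_h$, and $\mathcal H_i=\{h:\sigma(h)=i\}$.

**Games with private hands.** Players $x$ and $y$ draw independent hands $u\sim\nu_x$ and $v\sim\nu_y$. A strategy is a measurable map from hands to the player's treeplex. Player $x$ minimizes, and player $y$ maximizes,
$$\mathbb E\big[x(u)^\top G(u,v)\,y(v)\big],$$
where $G$ is measurable with entries in $[-1,1]$. Correlated finite deals can be absorbed into $G$ after rescaling. Let $P$ be the total dimension of the two treeplexes. It does not count hands.

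To treat both players at once, let $u$ range over the disjoint union of the two hand spaces, with measure $\nu=\nu_x+\nu_y$. Inner products of functions of the hand are integrated against $\nu$. For a profile $z=(x,y)$, the loss vector $F(z)$ equals $\mathbb E_v[G(u,v)y(v)]$ at a hand $u$ of player $x$, and $-\mathbb E_u[G(u,v)^\top x(u)]$ at a hand $v$ of player $y$. Then $\langle F(z),z'\rangle=-\langle F(z'),z\rangle$. Define
$$\operatorname{gap}(z)=\max_{z'}-\langle F(z),z'\rangle,\qquad \operatorname{dist}(z,z')=\int\|z(u)-z'(u)\|_1\,d\nu(u).$$
An equilibrium $z^*$ is a profile of gap zero. One exists by the minimax theorem [Sion, 1958], because the strategy sets are convex and weakly compact in $L^2$, and the payoff is bilinear and separately continuous. Note that
$$\|F(z)(u)-F(z^*)(u)\|_\infty\le\operatorname{dist}(z,z^*),\qquad \operatorname{gap}(z)\le P\operatorname{dist}(z,z^*).\tag{1}$$

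**Slacks and margins.** Fix an equilibrium $z^*$. For each hand and each $i\in\Omega_h$, define the optimal counterfactual loss and the *slack* by
$$L^*_i=F(z^*)_i+\sum_{g\in\mathcal H_i}\min_{j\in\Omega_g}L^*_j,\qquad w_i=L^*_i-\min_{j\in\Omega_h}L^*_j,$$
with $w_0=0$. Since $z^*$ is a best response to itself, telescoping along the treeplex gives $\langle w,z\rangle=\langle F(z^*),z\rangle$ for every $z$. In particular, $\langle w,z^*\rangle=0$.

The *margin* $m(u)$ is the minimum, over information sets, of the second smallest slack of hand $u$. It is zero when the hand has a tie.

**Definition 1.** The game has *resolution* $\kappa\in[0,1]$, with constant $M$, if for some equilibrium
$$\nu\{u:m(u)\le\delta\}\le M(\delta+\kappa)\qquad\text{for all }\delta\ge0 .$$

The definition allows arbitrarily small margins. When $\kappa>0$, it also allows mixing and multiple equilibria.

## 4 The CFR+ Algorithm

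For each hand and information set, CFR+ stores a vector $R_{t,h}\ge0$. It plays $q_{t,h}=R_{t,h}/\|R_{t,h}\|_1$, or the uniform distribution if $R_{t,h}=0$. These distributions generate the current strategies $x_t$ and $y_t$. Given losses $\ell_t$, the algorithm computes, for $i\in\Omega_h$,
$$L_{t,i}=\ell_{t,i}+\sum_{g\in\mathcal H_i}\langle q_{t,g},L_{t,g}\rangle,\qquad r_{t,i}=\langle q_{t,h},L_{t,h}\rangle-L_{t,i},\qquad R_{t+1}=[R_t+r_t]_+ .$$
Put $z_t=(x_t,y_t)$ for simultaneous updates and $z_t=(x_{t+1},y_t)$ for alternating updates. In both cases $\ell_t=F(z_t)$. The linear average is $\bar z_T=\frac{2}{T(T+1)}\sum_{t\le T}t\,z_t$.

We assume that $\rho\le\|R_{1,h}\|\le1$ everywhere, for some $\rho\ge0$. The standard initialization is $R_1=0$, for which $\rho=0$. The usual description of CFR+ also multiplies each hand's losses by its probability. This only rescales that hand's regrets.

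**Lemma 1.** *Let $\Delta_t=R_{t+1}-R_t$, so that $\Delta_t\ge r_t$. At every hand and information set,*
$$\|\Delta_{t,h}\|^2\le\|R_{t+1,h}\|^2-\|R_{t,h}\|^2=2\langle\Delta_{t,h},r_{t,h}\rangle-\|\Delta_{t,h}\|^2\le\|r_{t,h}\|^2.\tag{2}$$
*For every profile $z'$,*
$$\langle z',r_t\rangle\ge-\langle F(z_t),z'\rangle,\qquad\text{and in particular}\qquad\langle z^*,r_t\rangle\ge\langle w,z_t\rangle.\tag{3}$$

*Proof.* The equality in (2) follows from $\langle R_{t,h},r_{t,h}\rangle=0$ and $\langle R_{t+1,h},\Delta_{t,h}-r_{t,h}\rangle=0$. The first inequality follows from $\Delta_{t,i}r_{t,i}\ge\Delta_{t,i}^2$, and the last from completing the square.

Telescoping gives $\langle z',r_t\rangle=\langle\ell_t,(x_t,y_t)-z'\rangle$, which proves (3) for simultaneous updates. For alternating updates there is an extra term $\langle\ell_t,x_t-x_{t+1}\rangle=\langle x_{t+1},r_t\rangle$. It is nonnegative because $\langle R_{t+1,h},r_{t,h}\rangle=\langle\Delta_{t,h},r_{t,h}\rangle\ge0$, and because $q_{t+1,h}=q_{t,h}$ whenever $R_{t+1,h}=0$. ∎

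## 5 Last-iterate Convergence Results

We begin with the general theorem. By (1), each bound on the distance is also a bound on the duality gap.

**Theorem 2.** *Suppose that the game has resolution $\kappa$ with constant $M$ at the equilibrium $z^*$. Run CFR+ with either update order.*

*(a) There is a constant $C_1=C_1(P,M)$ such that, for all $T$,*
$$\sum_{t\le T}\operatorname{dist}(z_t,z^*)^2\le C_1(1+\kappa^2T),\qquad \sup_u\|R_{T+1}(u)\|\le C_1(1+\kappa\sqrt T).$$
*In particular, if $\kappa=0$, then the regrets are bounded and $z_t\to z^*$.*

*(b) If $\rho>0$, there is a constant $C_2=C_2(P,M,\rho)$ such that, for every $t\le\kappa^{-2}$ (every $t$, if $\kappa=0$),*
$$\operatorname{dist}(z_t,z^*)\le C_2\Big(\frac1t+\kappa\Big),\qquad \operatorname{gap}(\bar z_t)\le C_2\Big(\frac{\ln(t+1)}{t^2}+\frac\kappa t\Big).$$

**Poker with an arbitrary betting tree.** Let the hands lie in $\{1/K,2/K,\dots,1\}$, or in $[0,1]$ when $K=\infty$. The distributions $\nu_x,\nu_y$ have densities in $[1/\beta,\beta]$ with respect to the uniform distribution.

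A *betting tree* is any finite tree of public nodes, each owned by $x$, by $y$, or by chance. Chance probabilities are positive and do not depend on the hands. Each leaf has a transfer $\tau$ and a *stake* $s$, with $|\tau|+|s|\le1$. At that leaf, player $x$ loses $\tau+s\operatorname{sgn}(v-u)$. A fold has $s=0$, and a showdown has $\tau=0$. Any number of rounds, raises, and bet sizes is allowed.

*Trembles* are numbers $\varepsilon_{n,a}>0$, one for each player node $n$ and action $a$, with $\varepsilon_n=\sum_a\varepsilon_{n,a}<1$. The action selected at $n$ is replaced by $a$ with probability $\varepsilon_{n,a}$, and only the executed action is public. This defines an ordinary perfect-recall game. When $R_1=0$, information sets with the same hand and public node have proportional regrets. CFR+ on this game is then CFR+ on the betting tree with lower bounds on the action probabilities.

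Let $\pi$ select one action at each player node, and let $W(n,\pi)$ be the expected stake from $n$ under $\pi$, trembles included. Call the trembles *generic* if
$$W(na,\pi)\ne W(nb,\pi)\quad\text{for all player nodes }n\text{, all actions }a\ne b\text{, and all }\pi .$$
The two sides are polynomials in disjoint sets of trembles. So almost all trembles are generic, unless two sibling actions both fix the expected stake at the same value regardless of later play. The usual betting rules exclude this. Only a fold, and a check or call that ends all betting, can fix the stake, and they fix it at different values.

**Theorem 3.** *Every betting tree with generic trembles has resolution $1/K$, with a constant that depends only on the tree, the trembles, and $\beta$. Hence Theorem 2 applies with $\kappa=1/K$. Moreover, for finite $K$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\operatorname{gap}(z_t)\le\frac{C_3\beta}{K},$$
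*where $C_3$ depends only on the shape of the tree.*

The last bound is uniform in the trembles. Evaluating the executed strategies in the game without trembles adds only $O(\text{depth}\cdot\max_n\varepsilon_n)$ to the gap, since any deviation can be selected and will be executed unless a tremble occurs.

**Arbitrary games with private shocks.** Take any finite zero-sum EFG with perfect recall, with sequence-form matrix $G_0$ whose entries lie in $[-\frac12,\frac12]$. Let a hand consist of one independent shock per action, uniform on $[-\alpha,\alpha]$ with $0<\alpha\le\frac12$. The loss of player $x$ is $x^\top G_0y+\langle u,x\rangle-\langle v,y\rangle$.

**Theorem 4.** *This game has resolution $0$. If each hand distribution is replaced by the uniform distribution on $K\ge2$ independent samples, then with probability at least $1-1/K$ the game has resolution $(\ln K)/K$. The constants depend only on $P$ and $\alpha$.*

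So CFR+ converges even in rock-paper-scissors, once the players have arbitrarily weak private preferences with a continuous uniform distribution.

**One-card poker without trembles.** The players ante one chip and receive distinct cards from $\{1,\dots,K\}$. Player $x$ checks or bets one chip. After a check, player $y$ checks or bets one chip. A player who faces a bet calls or folds. This is the game in Tammelin's experiment, and $K=3$ is Kuhn poker.

**Theorem 5.** *There is an absolute constant $C_4$ such that, in one-card poker with $K$ cards, CFR+ with either update order satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\operatorname{gap}(z_t)\le\frac{C_4}{\sqrt K}.$$

This bounds the gaps of the current strategies, with no averaging of strategies. Unlike Theorem 2(b), it permits rare bad rounds.

## 6 Analysis Overview

We prove Theorems 2(a) and 3 in this section, and then outline the arguments given in the appendix. The letter $C$ denotes constants with the dependence allowed in the statement being proved.

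### 6.1 A variance bound for CFR+

Consider one hand and one information set, and omit both from the notation. Let $e_t=\|L_t-L^*\|_\infty$. A *cut* is a nonempty proper subset of actions of the form $S=\{i:w_i>\theta\}$. Its *width* is $\gamma=\min_{i\in S}w_i-\max_{i\notin S}w_i$.

**Lemma 6.** *For every cut and every round, there is $\lambda_t\in[1,\sqrt P]$ such that*
$$\|R_{t+1,S^c}\|-\|R_{t,S^c}\|\ge\lambda_t\,q_t(S)\,(\gamma-2e_t).$$

*Proof.* Let $\bar q$ be $q_t$ conditioned on $S^c$, or any distribution on $S^c$ if $q_t(S^c)=0$. Then $\bar q/\|\bar q\|$ is a nonnegative subgradient of $R\mapsto\|R_{S^c}\|$ at $R_t$. Since $\Delta_t\ge r_t$, the left side is at least
$$\frac{\langle\bar q,r_t\rangle}{\|\bar q\|}=\frac{\langle q_t-\bar q,L_t\rangle}{\|\bar q\|}.$$
The vector $q_t-\bar q$ is $q_t(S)$ times the difference between a distribution on $S$ and one on $S^c$. The claim follows with $\lambda_t=1/\|\bar q\|$. ∎

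The next lemma holds for arbitrary loss sequences. Its constant does not depend on the margins, which matters because they can be arbitrarily small.

**Lemma 7.** *There is a constant $C=C(P)$ such that, for every hand,*
$$\|R_{T+1}(u)\|^2\le C\Big(1+\sum_{t\le T}\|\ell_t(u)-F(z^*)(u)\|_\infty^2\Big).$$

*Proof.* At one information set, write $N=\|R_{T+1}\|$ and $V=\sum_{t\le T}e_t^2$. We first show that
$$N^2+\sum_{t\le T}\langle q_t,w\rangle^2\le C(1+V).\tag{4}$$
Multiply Lemma 6 by $\gamma$, use $\gamma(\gamma-2e_t)\ge\gamma^2/2-2e_t^2$, and sum over $t$. This gives
$$\gamma^2\sum_{t\le T}q_t(S)\le2\gamma N+4\sqrt P\,V.$$
There are fewer than $P$ cuts, their widths are at most $C$, and $\langle q_t,w\rangle$ is the sum of $\gamma\,q_t(S)$ over all cuts. By Cauchy–Schwarz,
$$\sum_{t\le T}\langle q_t,w\rangle^2\le C(N+V).\tag{5}$$
Next, each coordinate of $r_t+w$ is at most $\langle q_t,w\rangle+2e_t$ in absolute value. The equality in (2) yields
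$$\|R_{t+1}+w\|^2-\|R_t+w\|^2=2\langle\Delta_t,r_t+w\rangle-\|\Delta_t\|^2\le P\big(\langle q_t,w\rangle+2e_t\big)^2 .$$
Sum over $t$, and use $w\ge0$ and (5). We obtain $N^2\le C(1+N+V)$, which together with (5) proves (4).

Now restore the index $h$. The value passed up by a child $g$ differs from $\min_jL^*_j$, taken over $j\in\Omega_g$, by at most $\langle q_{t,g},w_g\rangle+e_{t,g}$. Therefore
$$e_{t,h}\le\|\ell_t(u)-F(z^*)(u)\|_\infty+\sum_{i\in\Omega_h}\sum_{g\in\mathcal H_i}\big(\langle q_{t,g},w_g\rangle+e_{t,g}\big).\tag{6}$$
The lemma follows from (4) and (6) by induction from the bottom of the treeplex. ∎

### 6.2 Proof of Theorem 2(a)

For almost every hand with $m(u)>0$, the strategy $z^*(u)$ takes the unique best action at every information set that it reaches. For such a hand, any profile $z$, and any index $i$,
$$|z_i(u)-z^*_i(u)|\le\sum_{j:\,w_j(u)>0}z_j(u)\le\frac{\langle w(u),z(u)\rangle}{m(u)}.\tag{7}$$
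To see the first inequality, suppose that the path to $i$ contains an action $j$ with $w_j>0$. Then $z^*_i=0$ and $z_i\le z_j$. Otherwise $z_i^*=1$, and $1-z_i$ is the total mass of the other actions at the information sets on that path.

Splitting the hands at margin $\delta$ gives $\operatorname{dist}(z,z^*)\le PM(\delta+\kappa)+P\langle w,z\rangle/\delta$. Optimizing over $\delta$, we get
$$\operatorname{dist}(z,z^*)^2\le C\big(\langle w,z\rangle+\kappa^2\big).\tag{8}$$
Let $\Sigma=\sum_{t\le T}\operatorname{dist}(z_t,z^*)^2$. By (3), Lemma 7, and (1),
$$\sum_{t\le T}\langle w,z_t\rangle\le\langle z^*,R_{T+1}\rangle\le C\sqrt{1+\Sigma}.$$
Thus $\Sigma\le C\sqrt{1+\Sigma}+C\kappa^2T$, and so $\Sigma\le C(1+\kappa^2T)$. Lemma 7 then gives the bound on the regrets. ∎

### 6.3 Proof of Theorem 3

Fix any equilibrium. Consider a node $n$ of player $x$; the other player is symmetric. Let $y_n(v)$ be the probability that $y^*$, holding $v$, executes its own actions on the path to $n$. Because of the trembles, $y_n$ is bounded below by a positive constant.

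Let $Q_a(u)$ be the optimal loss of hand $u$ from the child $na$, integrated against $y_n(v)\,d\nu_y(v)$. At every information set located at $n$, the difference $L^*_a-L^*_b$ equals $Q_a-Q_b$ times a positive constant. That constant depends only on the chance probabilities and the trembles.

Call an interval $J$ of hands *regular at $n$* if some $\pi$ has the following property. At each player node in the subtree of $n$, the action selected by $\pi$ is the owner's unique best action for every hand in $J$. We claim that the hands can be partitioned into intervals, each a singleton or regular at $n$, whose number is bounded in terms of the shape of the tree.

We use backward induction. At a leaf, one interval suffices. At any other node, take the common refinement of the children's partitions. This finishes the step at a chance node.

At a node of player $x$, let $J$ be a piece with more than one hand. It is regular at all children, say with selections $\pi$. Two hands $u<u'$ in $J$ continue identically after $na$. Their payoffs therefore differ only against hands $v\in[u,u']$. These opposing hands also lie in $J$, so almost all of them follow $\pi$. Hence
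$$Q_a(u')-Q_a(u)=-W(na,\pi)\int y_n(v)\big[\operatorname{sgn}(u'-v)-\operatorname{sgn}(u-v)\big]\,d\nu_y(v).$$
The integral does not depend on $a$, and it is at least $2(u'-u)\inf_vy_n(v)/\beta$. By genericity, for $a\ne b$ the function $Q_a-Q_b$ is strictly monotone on $J$. Its difference quotients have absolute value at least some $c>0$ that is independent of $K$.

Each pair $a\ne b$ thus divides $J$ into at most three intervals: one where $a$ is strictly better, one where $b$ is strictly better, and at most one tied hand. Refining $J$ by all pairs completes the induction.

The slope bound also shows that $\{u\in J:|Q_a(u)-Q_b(u)|\le\delta\}$ has probability at most $\beta(2\delta/c+1/K)$. Each singleton has probability at most $\beta/K$. Summing over nodes, pieces, and pairs of actions proves that the resolution is $1/K$.

For the last assertion, (2) and (3) give $\sum_{t\le T}\langle w,z_t\rangle=O(\sqrt T)$. By (7), hands of positive margin contribute nothing to the long-run mean of $\operatorname{dist}(z_t,z^*)$. The other hands are singletons of the partition at the root, and each contributes at most $P\beta/K$. Now apply (1). ∎

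### 6.4 Analysis of Theorems 2(b) and 5

For the pointwise rate, suppose that the distance is at most $\delta$. Since the regrets are bounded, actions with slack much larger than $\delta$ are discarded within $O(1/\delta)$ rounds. Only an $O(\delta)$ fraction of the hands can then move. Their steps add $O(\delta^3)$ per round to a suitable potential, while a distance of order $\delta$ removes $\Omega(\delta^2)$. This halves the distance in $O(1/\delta)$ rounds (Appendix A).

Theorem 5 uses a different mechanism. CFR+ does not store negative regret, so an unused action returns as soon as its instantaneous regret is positive. An action that no equilibrium uses must therefore have nonpositive instantaneous regret almost all the time, up to a vanishing error. A hand just outside an interval of indifference then limits the oscillation inside the interval (Appendix C).

## 7 Conclusions

We showed that rich private information makes the current strategy of CFR+ converge, and that it also speeds up the average strategy. Several questions remain. Can the trembles be removed for every betting tree? Does Theorem 2(b) hold from zero initial regrets, and beyond round $\kappa^{-2}$? Our constants can also be exponential in the depth of the tree. Finally, an analysis of hold'em would have to handle card removal and public cards that reorder the hands.

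## A Proof of Theorem 2(b)

We consider only rounds up to $\kappa^{-2}+1$. Put $d_t=\operatorname{dist}((x_t,y_t),z^*)$. Then
$$\operatorname{dist}(z_t,z^*)\le d_t+d_{t+1},\qquad d_{t+1}\le\operatorname{dist}(z_t,z^*)+\operatorname{dist}(z_{t+1},z^*).$$
By part (a) and (2), we have $\sum_td_t^2\le C$ and $\rho\le\|R_{t,h}\|\le C$ in these rounds. Define the potential
$$\Theta_t=\int\sum_h\big(\|z^*_h\|\,\|R_{t,h}\|-\langle z^*_h,R_{t,h}\rangle\big)\,d\nu\ \ge0 .$$
Suppose that a hand has positive margin and that $z^*$ reaches $h$ and plays $i$ there. The summand is then $\|R_{t,h}\|-R_{t,i}\le C(1-q_{t,i})$. Moreover, $q_{t,i}$ is at least the sequence-form probability of $i$. Hands of zero margin have measure at most $M\kappa$. Therefore
$$\Theta_t\le C(d_t+\kappa).\tag{9}$$

### A.1 Discarding actions with large slack

Fix $\delta>0$. Set $\delta_0=2\delta$ and $\delta_{j+1}=2\delta+P(4P+1)\delta_j$. Information sets without children have height $0$. At an information set of height $j$, call a cut *wide* if its width exceeds $4\delta_j$. The wide cuts divide the actions into *clusters*, and within a cluster the slack varies by at most $4P\delta_j$.

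An information set is *settled* if its regret vector vanishes outside the lowest cluster. A round is *$\delta$-settled* if all information sets of all hands are settled at its start.

**Lemma 8.** *There is a constant $C$ such that the following hold whenever $\kappa\le\delta\le1/C$.*

*(i) If $d_t\le\delta$ in $\lceil C/\delta\rceil$ consecutive rounds, then the last of them is $\delta$-settled.*

*(ii) If round $t$ is $\delta$-settled and $d_t\le\delta$, then round $t+1$ is $\delta$-settled. Only hands with $m(u)\le C\delta$ change their regrets, and*
$$|d_{t+1}-d_t|\le C\delta^2,\qquad\Theta_{t+1}\le\Theta_t-d_t^2/C+C(\delta^3+\kappa^2).\tag{10}$$

*Proof.* Suppose that the opponent is within distance $2\delta$ of its equilibrium strategy, and that all descendants of an information set $h$ of height $j$ are settled. Induction on the height in (6) gives $e_{t,h}\le\delta_j$. If $R_{t,h}$ vanishes on a wide cut, then every action in that cut has negative instantaneous regret. So $R_{t+1,h}$ vanishes there too.

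(i) Consider the wide cuts at $h$ from the top down. Let $S$ be the current one, and suppose that the regrets already vanish on all higher wide cuts. Lemma 6 gives $2\delta_j\sum_tq_t(S)\le C$ over the rounds under consideration. For $i\in S$,
$$r_{t,i}\le4P\delta_j\,q_t(S)-4\delta_j\big(1-q_t(S)\big)+2\delta_j=-2\delta_j+4(P+1)\delta_j\,q_t(S).$$
The positive terms have a bounded sum, and $\max_{i\in S}R_{t,i}\le C$ at the start. This maximum therefore reaches zero within $O(1/\delta)$ rounds, and it stays zero. Induction over cuts and heights proves (i).

(ii) First consider a player whose opponent is within distance $2\delta$. By the opening paragraph, this player's information sets remain settled. If $m(u)>4\delta_P$, then each lowest cluster is a single action. That action has zero instantaneous regret, so the regrets of the hand do not change.

The remaining hands have measure $O(\delta)$. For them, $\Delta_{t,h}$ vanishes outside the lowest cluster, and $r_{t,h}$ is $O(\delta)$ on that cluster. By (2) and $\|R_{t,h}\|\ge\rho$, their strategies move by $O(\delta)$ and their regret norms grow by $O(\delta^2)$. After integration over hands, these quantities become $O(\delta^2)$ and $O(\delta^3)$.

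This argument applies to player $x$. Since $x$ moves by $O(\delta^2)\le\delta$, it also applies to player $y$, under either update order. It gives the first bound in (10), and with (3) it gives
$$\Theta_{t+1}\le\Theta_t-\langle w,z_t\rangle+O(\delta^3).$$
The second bound in (10) follows from (8) and $\operatorname{dist}(z_t,z^*)\ge d_t-O(\delta^2)$. ∎

### A.2 Halving the distance

Fix $C\ge1$ for which (9) and Lemma 8 hold, and set $\eta=1/(1024C^3)$. Choose a constant $B$ so large that every positive $\delta\in[B\kappa,1/B]$ satisfies
$$\kappa\le\eta\delta,\qquad C\delta\le1/8,\qquad C(\delta^3+\kappa^2)\le\frac{\eta^2\delta^2}{2C}.$$
If this range is empty, then $\kappa$ is bounded below and the theorem is trivial. In a $\delta$-settled round with $d_t\le\delta$, inequalities (9) and (10) give
$$\Theta_{t+1}\le\Theta_t-\frac{d_t^2}{2C}\quad\text{if }d_t>\eta\delta,\qquad\qquad\Theta_{t+1}\le3C\eta\delta\quad\text{if }d_t\le\eta\delta.\tag{11}$$
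Call round $t$ *$\delta$-good* if it is $\delta$-settled and $d_t\le\eta\delta$.

*After a $\delta$-good round, all rounds are $\delta$-settled and satisfy $d_t\le\delta/2$.* Suppose not, and consider the first later round with $d_t>\delta/2$. Up to that round, all rounds are settled, and (11) keeps the potential at most $3C\eta\delta$. By (10), that round is immediately preceded by at least $1/(4C\delta)-1\ge1/(8C\delta)$ rounds with $d_t>\delta/4$. Together they lower the potential by at least
$$\frac1{8C\delta}\cdot\frac{\delta^2}{32C}=4C\eta\delta .$$
This contradicts $\Theta_t\ge0$.

*If $d_t\le\delta$ from some round on, then a $\delta$-good round occurs within $O(1/\delta)$ further rounds.* By Lemma 8, the rounds become settled after $O(1/\delta)$ steps. The potential is then at most $2C\delta$. Each round that is not good lowers it by at least $\eta^2\delta^2/(2C)$.

To start the recursion, recall that $\sum_td_t^2=O(1)$. So only $O(1)$ rounds have $d_t>\eta/B$, and Lemma 8(i) gives a $(1/B)$-good round among the first $O(1)$ rounds. Now apply the two claims to $\delta=2^{-k}/B$ for as long as $\delta\ge B\kappa$. For each such $\delta$, every round after the first $O(1/\delta)$ is $\delta$-settled and has $d_t\le\delta/2$. This proves $d_t=O(1/t+\kappa)$, and with it the bound on $\operatorname{dist}(z_t,z^*)$.

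It also shows that the regrets change after round $t$ only on a set of hands of measure $O(1/t+\kappa)$. By (3) and summation by parts, for every profile $z'$ and every $T\le\kappa^{-2}$,
$$-\sum_{t\le T}t\,\langle F(z_t),z'\rangle\le\sum_{t\le T}t\,\langle z',\Delta_t\rangle=\sum_{t\le T}\langle z',R_{T+1}-R_t\rangle=O\big(\ln(T+1)+\kappa T\big).$$
Dividing by $T(T+1)/2$ gives the bound on $\operatorname{gap}(\bar z_T)$. ∎

## B Proof of Theorem 4

Fix an equilibrium. For each action $i$, the loss $F(z^*)(u)_i$ is $u_i$ plus a number that does not depend on the hand. So $L^*_i(u)$ is the minimum of finitely many affine functions of $u$, one for each pure continuation starting with $i$. Their linear parts have coefficients in $\{0,1\}$.

If $i\ne j$ belong to the same information set, then $u_i$ occurs in every function for $i$ and in none for $j$. Hence $\{u:m(u)\le\delta\}$ is covered by at most $C(P)$ slabs
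$$\{u:|\langle\phi,u\rangle-c|\le\delta\},$$
where $\phi\ne0$ has entries in $\{-1,0,1\}$. Only the offsets $c$ depend on the equilibrium. Each $\langle\phi,u\rangle$ has density at most $1/(2\alpha)$, which proves the first claim.

For the second claim, cover $[-P,P]$ by $O(PK)$ consecutive intervals of length $(\ln K)/K$. By a Chernoff bound and a union bound, with probability at least $1-1/K$, each interval contains $O(\ln K)$ sampled values of $\langle\phi,u\rangle$, for every $\phi$ and both players. On this event, every slab has empirical measure $O(\delta+(\ln K)/K)$, whatever its offset. ∎

## C Proof of Theorem 5

### C.1 Limit distributions of CFR+

In this subsection the game is any finite game, and $i$ ranges over pairs consisting of a hand and an action. Every solvable linear program has a strictly complementary primal-dual solution [Goldman and Tucker, 1956]. Applied to the sequence form, as in Lee et al. [2021, Appendix E.1], this gives an equilibrium $z^*$ and a number $\xi>0$ with
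$$\langle F(z^*),z\rangle\ge\xi\sum_{i:\,z^*_i=0}z_i\qquad\text{for every profile }z.\tag{12}$$

Let $\mu$ be a weak limit, along a subsequence of values of $T$, of the empirical distribution of $q_1,\dots,q_T$. Under $\mu$, the profile $z$ generated by $q$ is random. So are its instantaneous regrets $r(q)$, computed from the losses $F(z)$. Expectations below refer to $\mu$.

**Lemma 9.**

*(i) For every $i$ we have $\mathbb E\,r_i\le0$, with equality if $z^*_i>0$. The mean $\mathbb E\,z$ is an equilibrium.*

*(ii) If $z^*_i=0$, then $z_i=0$ almost surely. If, in addition, $i$ belongs to an information set with parent $0$, then $r_i\le0$ almost surely.*

*Proof.* Constants in this proof may depend on the game and on the run. By (2), $\|R_T\|=O(\sqrt T)$. Once $R_{t,h}\ne0$, the same inequality gives
$$\|q_{t+1,h}-q_{t,h}\|^2\le C\,\frac{\|\Delta_{t,h}\|^2}{\|R_{t+1,h}\|^2}\le2C\ln\frac{\|R_{t+1,h}\|}{\|R_{t,h}\|}.$$
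The sum over $t\le T$ is $O(\ln T)$, so
$$\frac1T\sum_{t\le T}\|q_{t+1}-q_t\|\to0.\tag{13}$$
Thus we may replace $z_t$ by $(x_t,y_t)$, and $r_t$ by $r(q_t)$, in all long-run means.

By (3) and (12),
$$\xi\sum_{t\le T}\sum_{i:\,z_i^*=0}z_{t,i}+\sum_{t\le T}\langle z^*,\Delta_t-r_t\rangle\le\langle z^*,R_{T+1}\rangle=O(\sqrt T).\tag{14}$$
Since $r_t\le\Delta_t$ and $\sum_{t\le T}\Delta_t=O(\sqrt T)$, we have $\mathbb E\,r\le0$. The second sum in (14) gives equality on the support of $z^*$. Also, $-\langle F(\mathbb Ez),z'\rangle=\langle z',\mathbb E\,r\rangle\le0$ for every $z'$. This proves (i).

The first sum in (14) proves the first claim of (ii). For the second claim, fix an integer $k$. For $k<t\le T$,
$$\sum_{s=t-k}^{t-1}r_{s,i}\le R_{t,i}\le O(\sqrt T)\,q_{t,i}.$$
Here $\sum_{t\le T}q_{t,i}=O(\sqrt T)$ by (14), because the parent is $0$. Take positive parts, average over $t$, and use (13). This gives $k\,\mathbb E[r_i]_+\le C$, with $C$ independent of $k$. Let $k\to\infty$. ∎

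### C.2 One-card poker

From now on all constants are absolute, and $\delta=K^{-1/2}$. It suffices to show that $\mathbb E\operatorname{gap}(z)=O(\delta)$ for every limit distribution $\mu$.

Let $b_u,k_u,f_u$ be the probabilities that player $x$, holding $u$, bets, checks and then calls, or checks and then folds. Let $c_v$ be the probability that player $y$ calls a bet, and $p_v$ the probability that $y$ bets after a check. Write $\operatorname{Av}$ for the average over the $K-1$ opposing cards. Let $s=1$ if the player's own card is higher, and $s=-1$ otherwise. The three plans of player $x$ win
$$U^b_u=\operatorname{Av}[1-c_v+2c_vs],\qquad U^k_u=\operatorname{Av}[(1+p_v)s],\qquad U^f_u=\operatorname{Av}[(1-p_v)s-p_v].$$
Let $U^0_u$ be the value of checking with the current continuation. It is a convex combination of $U^k_u$ and $U^f_u$. Put $Y_u=U^k_u-U^f_u$.

Three kinds of decisions have parent $0$. Their advantages, of betting over checking or of calling over folding, are
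$$X^1_u=U^b_u-U^0_u,\qquad X^2_v=\operatorname{Av}[b_u(1+2s)],\qquad X^3_v=\operatorname{Av}[f_u(1-s)+k_us].$$
Direct calculation gives
$$\begin{aligned}
(K-1)(U^b_{u+1}-U^b_u)&=c_u+3c_{u+1},&(K-1)(Y_{u+1}-Y_u)&=3p_u+p_{u+1},\\
(K-1)(X^2_{u+1}-X^2_u)&=3b_u+b_{u+1},&(K-1)(X^3_{u+1}-X^3_u)&=k_u+k_{u+1}-2f_{u+1}.
\end{aligned}\tag{15}$$

**Step 1: the value of checking is nearly constant.** Identify card $u$ with $\theta=u/K$, and consider the following profile $\tilde z$.

- Player $x$ bets on $[0,\frac19]\cup[\frac23,1]$, checks and folds on $(\frac19,\frac13)$, and checks and calls on $[\frac13,\frac23)$.
- Player $y$ calls on $[\frac13,1]$ and bets on $[0,\frac16]\cup[\frac12,1]$.

At this profile, up to errors of $O(1/K)$,
$$\begin{aligned}
U^b&=-1+4[\theta-\tfrac13]_+,&U^f&=-1+2\min\{[\theta-\tfrac16]_+,\tfrac13\},\\
Y&=4[\theta-\tfrac12]_+-4[\tfrac16-\theta]_+,&X^2&=4[\theta-\tfrac23]_+-4[\tfrac19-\theta]_+ .
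\end{aligned}$$
To the same accuracy, $X^3$ is the piecewise linear function $\chi$ through $(0,\frac19)$, $(\frac19,\frac19)$, $(\frac13,-\frac13)$, $(\frac23,\frac13)$, and $(1,\frac13)$. These formulas show that $\operatorname{gap}(\tilde z)=O(1/K)$.

The strategy $\mathbb Ey$ is optimal by Lemma 9. It is therefore within $O(1/K)$ of a best response to $\tilde x$. Since $\tilde p_v\in\{0,1\}$, this implies
$$\frac1K\sum_v|\chi(v/K)|\;\mathbb E|p_v-\tilde p_v|=O(1/K).$$
The function $|\chi|$ is at least a constant times the distance to $\{\frac16,\frac12\}$. Splitting the cards at distance $\delta$ from these points gives $\frac1K\sum_v\mathbb E|p_v-\tilde p_v|=O(\delta)$.

Hence $U^k_u$ and $U^f_u$ are within $O(\delta)$ of constants in $L^1(\mu)$. We always have $U^0_u\le\max\{U^k_u,U^f_u\}$, while Lemma 9(i) gives $\mathbb EU^0_u\ge\max\{\mathbb EU^k_u,\mathbb EU^f_u\}$. Therefore
$$\mathbb E\big|\max\{U^k_u,U^f_u\}-U^0_u\big|=O(\delta).\tag{16}$$
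So $U^0_u$ is also within $O(\delta)$ of a constant in $L^1(\mu)$. By (15) and (16),
$$\mathbb E|X^j_{u+1}-X^j_u|=O(\delta)\qquad\text{for }j=1,2,3.\tag{17}$$

**Step 2: advantages agree along a run of mixing cards.** Call a card *$j$-mixed* if $z^*$ uses both actions at its decision of kind $j$. For such a card, $X^j(z^*)=0$, and $\mathbb EX^j=0$ by Lemma 9(i). For any other card, Lemma 9(ii) shows that, almost surely, the equilibrium action is played and is weakly better than the alternative. In that case $X^j$ has one fixed sign, in the weak sense.

Let $J$ be a maximal interval of $j$-mixed cards. We claim that
$$\mathbb E|X^j_u-X^j_{u'}|=O(\delta)\qquad\text{for all }u,u'\in J,\tag{18}$$
and that $\mathbb E|X^j_u|=O(\delta)$ if $J$ is the whole deck.

*Case $j=2$.* If two distinct cards are $2$-mixed, then (15) forces $b^*=0$ on the closed interval between them. So if $J$ has at least two cards, then $b=0$ on $J$ almost surely, and $X^2$ is constant along $J$. If $J$ is the whole deck, then $X^2=0$.

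*Case $j=3$.* Here $p^*>0$ on $J$, so $Y(z^*)$ is strictly increasing on $J$. For all but two consecutive pairs $u,u+1$ in $J$, the numbers $Y_u(z^*)$ and $Y_{u+1}(z^*)$ have the same strict sign. For these pairs, either $k^*_u=k^*_{u+1}=0$ or $f^*_{u+1}=0$. By (15), $k^*_u+k^*_{u+1}=2f^*_{u+1}$, so all three numbers vanish. They then vanish almost surely under $\mu$. Thus $X^3$ varies by $O(1/K)$ along $J$. If $J$ is the whole deck, only $O(1)$ cards ever check, and $X^3=O(1/K)$.

*Case $j=1$.* Here $b^*>0$ on $J$. By the first sentence of case $j=2$, at most one card of $J$ is $2$-mixed. So all but one of the variables $c_u$, $u\in J$, are almost surely constant. By (15) and Step 1, $X^1_u-X^1_{u'}$ is within $O(\delta)$ of a constant in $L^1(\mu)$. Its mean is zero, which proves (18). If $J$ is the whole deck, the same argument applies to $X^1_u$ itself.

**Step 3: the neighboring card controls the run.** Suppose that $J$ is not the whole deck, and let $u_0\notin J$ be adjacent to it. For $u\in J$, inequalities (17) and (18) give $\mathbb E|X^j_u-X^j_{u_0}|=O(\delta)$. Since $X^j_{u_0}$ has a fixed sign and $\mathbb EX^j_u=0$,
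$$\mathbb E|X^j_{u_0}|=|\mathbb EX^j_{u_0}|=O(\delta).$$
Hence $\mathbb E|X^j_u|=O(\delta)$ for every $j$-mixed card $u$.

Finally, the gap is the sum of the two players' gains from best responding. Changing only the first action gains nothing at a decision that is not mixed. So, almost surely,
$$\operatorname{gap}(z)\le\frac1K\sum_u\big(\max\{U^k_u,U^f_u\}-U^0_u\big)+\frac1K\sum_{j=1}^3\ \sum_{u\text{ is }j\text{-mixed}}|X^j_u| .$$
By (16) and Step 3, the right side has expectation $O(\delta)=O(K^{-1/2})$. ∎
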